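\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\im}{\mathrm i}
\newcommand{\eop}{\hfill$\diamond$}

\title{Uncomputable Values and Non-Borel Winning Sets in
State-Constrained Linear Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks which numbers can be the value of an open-loop zero-sum
Stackelberg differential game in which the second player, too, must respect
state constraints. We consider strictly feasible games with linear
time-invariant dynamics, polyhedral constraints, an affine terminal cost, a
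finite horizon, and rational data. If only the first player has state
constraints, the game is a convex robust optimal control problem, whose value
can be computed to any accuracy. If only the second player has state
constraints, the possible values are exactly the upper semicomputable reals,
and no algorithm can tell value~$0$ from value~$1$. If both players have state
constraints, the possible values are exactly the reals whose upper Dedekind cut
is $\Sigma^1_1$. Some of these are not the limit of any computable sequence.
We also construct a game in which the initial states that are winning for the
first player form a non-Borel set, and one in which recognizing the rational
ones is $\Sigma^1_1$-complete. The constructions use a very large number of
states.
\end{abstract}

\section{Introduction}

State constraints have been part of differential game theory since the work of
Isaacs~\cite{Isaacs}. For games played with non-anticipative strategies, they
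can be treated with viability theory~\cite{CQS}. Feng, Villanueva, and
Houska~\cite{FVH} studied a different information structure. In their model,
Player~1 announces an open-loop input, which must leave the opponent at least
one legal response, and Player~2 then picks the most harmful of these
responses. If Player~2 has no state constraints, this is a robust optimal
control problem. Otherwise, Player~1 can use the rules against the opponent,
which they compare to an offside trap in football.

The backward-forward splitting method of~\cite{FVH} yields upper bounds on the
value of such a game. In the numerical example of that article, the bound is
compared with the best response to the computed input, and richer set
parameterizations are suggested as a way to reduce the difference. However, the
payoff of this best response is itself only an upper bound on the value. One
may therefore ask whether any refinement of the method, or any other method,
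can determine the value to a prescribed accuracy, at least if the dynamics are
linear and all constraints are convex. More generally, which numbers are values
of such games?

For static problems, questions of this kind are a matter of complexity. Linear
bilevel and multilevel programs are hard for levels of the polynomial
hierarchy, but they are decidable~\cite{Jeroslow,Buchheim,SC}; see~\cite{Poss}
for decision-dependent uncertainty. Constrained linear-quadratic Stackelberg
games in discrete time admit exact complementarity
reformulations~\cite{GhoshReddy}. The closest static relative of our results is
due to Bolte, Le, Pauwels, and Vaiter~\cite{Bolte}, who showed that smooth
bilevel programs encode arbitrary lower semicontinuous minimization problems.
There, the complexity is carried by $C^\infty$ data, while polynomial data lead
to semialgebraic functions.

In continuous time, undecidability is familiar from hybrid systems~\cite{BT}.
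Time-bounded reachability is undecidable for simple hybrid
automata~\cite{Brihaye}. Zeno trajectories of piecewise constant vector fields
climb the arithmetical and hyperarithmetical
hierarchies~\cite{AsarinMaler,Bournez}, and the existence of a Zeno run of a
semi-linear hybrid automaton is $\Sigma^1_1$-complete~\cite{Miller}. These
results concern exact questions about discontinuous dynamics. Exact
reachability for linear systems is studied in~\cite{DantamPouly}, and Hilbert's
tenth problem has been applied to discrete quantum control in~\cite{Bondar}.
In contrast, the games below are linear, all of their constraints are convex,
and even a rough approximation of the value is impossible.

The main contribution of this paper is an exact description of the values of
strictly feasible linear games with rational polyhedral data. This class is
introduced in Section~\ref{sec::setting}. In Section~\ref{sec::values},
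Theorem~\ref{thm::upper} establishes what can be computed.
Theorem~\ref{thm::real} then constructs a game in which Player~1 effectively
minimizes an arbitrary upper semicomputable function. Together, they yield the
characterization in Theorem~\ref{thm::values}. Section~\ref{sec::initial} uses
the same construction to analyze how a fixed game depends on its initial state,
and Section~\ref{sec::conclusion} lists the remaining questions. The
construction borrows the shrinking time scales of~\cite{AsarinMaler},
Richardson's way of penalizing non-integer points~\cite{Richardson}, the
lifting of polynomial systems to bilinear ones~\cite{Krener}, and the convex
hull description of disjunctions~\cite{Balas}. Its main new step is an estimate
showing that Player~1 gains nothing from any measurable input that departs from
the intended computation.

\paragraph*{Notation}
We write $a^+=\max\{a,0\}$, $\mathbf 1=(1,1)$, and $\operatorname{int}(\cdot)$
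for the interior. The unit vectors of $\R^{M+1}$ are
$\mathbf e_0,\dots,\mathbf e_M$. A norm without subscript is the maximum norm.
Inputs are measurable functions, and differential equations hold almost
everywhere.

\section{Linear Stackelberg differential games}
\label{sec::setting}

We consider the games of~\cite{FVH} with dynamics
\begin{equation}
\label{eq::ode}
\forall t\in[0,T],\quad \dot x(t)=Ax(t)+B_1u_1(t)+B_2u_2(t),
\qquad x(0)=x_0\in\R^{n_x}.
\end{equation}
Player~$i$ selects $u_i:[0,T]\to\U_i$ and is responsible for the constraint
$x(t)\in\X_i$. Player~1 pays $m(x(T))$ to Player~2.

\begin{assum}
\label{ass::data}
The data $A,B_1,B_2,x_0,T$ are rational, and $m$ is affine with rational
coefficients. The sets $\U_1,\U_2$ are nonempty rational polytopes. The sets
$\X_1,\X_2$ are constant rational polyhedra, possibly equal to $\R^{n_x}$.
\end{assum}

A game satisfying Assumption~\ref{ass::data} is called a \emph{linear game}.

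\subsection{Feasibility, value, and winning set}

A response $u_2$ to $u_1$ is \emph{legal} if $x(t)\in\X_2$ for all $t\in[0,T]$.
Let $X[u_1](t)$ be the set of states at time $t$ under legal responses. As
in~\cite{FVH}, the input $u_1$ is \emph{lower-level feasible} if it has a legal
response. It is \emph{upper-level feasible} if, in addition,
$X[u_1](t)\subseteq\X_1$ for all $t$. The \emph{value} of the game is
\begin{equation}
\label{eq::value}
v=\inf\{J(u_1)\mid u_1\text{ is upper-level feasible}\},\qquad
J(u_1)=\max_{x\in X[u_1](T)}m(x).
\end{equation}
An upper-level feasible input with $J(u_1)\le0$ is \emph{winning}. The
\emph{winning set} consists of all initial states, rational or not, for which a
winning input exists when the other data are kept fixed.

The following Slater condition excludes degenerate constraints.

\begin{defn}
A game is strictly feasible if there is an input $u_1$ such that
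$X[u_1](t)\subseteq\operatorname{int}(\X_1)$ for all $t$ and some response to
$u_1$ keeps the state in $\operatorname{int}(\X_2)$ for all $t$.
\end{defn}

We write $\X_i=\{x\mid h_i(x)\le0\}$, where $h_i$ is a maximum of finitely many
nonconstant rational affine functions, or $h_i=-1$ if $\X_i=\R^{n_x}$. An input
$u_1$ \emph{has margin} $\rho$ if some response satisfies $h_2(x(t))\le-\rho$
for all $t$. Let $\rho_0$ be the supremum of all margins, and let $v_\rho$ be
the infimum in~\eqref{eq::value} restricted to inputs with margin $\rho$.

\subsection{Degrees of computability}

A real number $v$ is \emph{computable} if an algorithm approximates it to any
requested accuracy. Its \emph{upper cut} is $\{q\in\mathbb Q\mid q>v\}$. It is
\emph{upper semicomputable} if this cut is computably enumerable (c.e.). Such
numbers need not be computable~\cite{Weihrauch}. Similarly, a function
$\psi:[0,1]^2\to[0,1]$ is upper semicomputable if
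\begin{equation}
\label{eq::psi}
\psi(\beta)=\inf\{q\mid (O,q)\in\mathcal W,\ \beta\in O\}
\end{equation}
for a c.e.\ set $\mathcal W$ of pairs of a rational open disc $O$ and a
rational number $q$.

An \emph{effective $G_\delta$ set} is an intersection $\bigcap_{n\ge1}O_n$ of
open sets for which an algorithm, given $n$, lists rational balls with union
$O_n$. A condition is \emph{arithmetical} if it is built from decidable
conditions by quantifying over integers. A set of numbers or vectors is
$\Sigma^1_1$ if membership can be expressed as the existence of an infinite
integer sequence satisfying an arithmetical condition. A $\Sigma^1_1$ set of
integers is \emph{complete} if every such set reduces to it computably. It is
then not arithmetical, and so it is much harder than the halting problem. We
need the following classical results.

\begin{prop}
\label{prop::logic}
\begin{enumerate}
\item Every c.e.\ subset of $\Z^5$ is the projection of the set of integer
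zeros of a polynomial $P\in\Z[k_1,\dots,k_d]$, for some $d\ge5$.
\item The class $\Sigma^1_1$ is closed under finite unions, finite
intersections, and quantification over integers. Every $\Sigma^1_1$ subset of
$[0,1]$ is the projection of an effective $G_\delta$ subset of $[0,1]^2$.
\item There exist a $\Sigma^1_1$-complete set of positive integers, a non-Borel
$\Sigma^1_1$ subset of $[0,1]$, and a nonempty effective $G_\delta$ subset of
$[0,1]$ without computable points.
\end{enumerate}
\end{prop}

The first statement is the Davis--Putnam--Robinson--Matiyasevich
theorem~\cite{Matiyasevich}. For the others, see~\cite[Chapters~3
and~4]{Moschovakis} and~\cite[Chapter~16]{Rogers}; integer sequences are
identified with irrational numbers through continued fractions.

An effective $G_\delta$ subset $\bigcap_nO_n$ of $[0,1]^2$ is the zero set of
the upper semicomputable function
$\beta\mapsto\inf\{2^{-n}\mid n\ge0,\ \beta\in O_1\cap\dots\cap O_n\}$. Hence,
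for every $\Sigma^1_1$ set $S\subseteq[0,1]$ there is an upper semicomputable
$\psi$ with
\begin{equation}
\label{eq::proj}
S=\{p\in[0,1]\mid \exists s\in[0,1]:\ \psi(p,s)=0\}.
\end{equation}

\section{The values of linear games}
\label{sec::values}

We start with the positive results. The value can be computed if Player~2 has
no state constraints. If only Player~2 has state constraints, it can be
computed once Player~1 is obliged to leave the opponent a fixed margin.

\begin{thm}
\label{thm::upper}
The following statements hold for strictly feasible linear games.
\begin{enumerate}
\item If $\X_2=\R^{n_x}$, then $v$ is attained and can be computed from the
data to any accuracy. The winning set is closed and convex.
\item If $\X_1=\R^{n_x}$, then $\rho_0>0$ and the numbers $v_\rho$, for
rational $\rho\in(0,\rho_0)$, can be computed from the data to any accuracy.
Moreover, $v_\rho\downarrow v$ as $\rho\downarrow0$. Thus, $v$ is upper
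semicomputable.
\item In all cases, the upper cut of $v$ and the winning set are $\Sigma^1_1$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm::upper} follows from compactness and exact penalization; see
Appendix~\ref{app::upper}. The rest of this section shows that its last two
statements are sharp.

\subsection{Construction of games with a prescribed cost}

In the next theorem, Player~1 selects a point $\beta$ by shrinking a square
$Q(t)$ onto it, and then pays $\psi(\beta)$. The quantity $w$ measures how much
room is left to Player~2.

\begin{thm}
\label{thm::real}
Let $\psi:[0,1]^2\to[0,1]$ be upper semicomputable. There is a linear game with
$T=3$, $\X_1=\R^{n_x}$, bounded $\X_2$, and the following properties. Its state
contains $\xi(t)=\int_0^tu_1$, and its cost $m$ is a state coordinate $\theta$.
There are rational affine functions $c,w,\epsilon,\alpha_1,\alpha_2$ of $\xi$
such that $c(t)=t$ along all trajectories and
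\[
w\ge0,\qquad \epsilon\ge0,\qquad \theta\le\tfrac32\qquad\text{on }\X_2 .
\]
Moreover, with $Q(t)=\alpha(t)+[0,\epsilon(t)]^2$:
\begin{enumerate}
\item There is an input with $w\equiv1$ and $Q\equiv[0,1]^2$ for which some
response keeps the state in $\operatorname{int}(\X_2)$.
\item For every lower-level feasible input, the squares $Q(t)$ are nested and
decrease from $Q(0)=[0,1]^2$. For every $\beta\in Q(3)$, there is a legal
response with
\[
\theta(3)=\min\{1,\psi(\beta)+3w(3)\}.
\]
\item For every $\beta\in[0,1]^2$, there is a lower-level feasible input with
$Q(3)=\{\beta\}$ and $w(3)=0$ for which every legal response satisfies
$\theta(t)\le\psi(\beta)$ on $[1,3]$.
\end{enumerate}
\end{thm}

The mechanism is as follows. Player~2 has to stay within distance $w$ of
Player~1, and Player~1 controls $w$. Once $w=0$, Player~2 must copy the
velocity of Player~1. If this velocity is a vertex of $\U_1$, Player~2 is
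confined to a face of $\U_2$, and different faces carry different linear
differential equations. In this way, Player~1 makes the opponent run a switched
system. This system represents integers as winding numbers of very small loops,
and one inequality in $\X_2$ tests them against a Diophantine equation. The
proof of Theorem~\ref{thm::real} is given in Appendix~\ref{app::real}.

\begin{rem}
The constructed dynamics are separable and satisfy $A^2=0$. Player~1 is a
single integrator, Player~2 consists of single and double integrators, and the
players interact only through $\X_2$. Thus, the result does not stem from
oscillatory or unstable modes.
\end{rem}

\subsection{Characterization of the values}

\begin{thm}
\label{thm::values}
Let $v$ be a real number.
\begin{enumerate}
\item It is the value of a strictly feasible linear game with $\X_1=\R^{n_x}$
if and only if it is upper semicomputable.
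\item It is the value of a strictly feasible linear game if and only if its
upper cut is $\Sigma^1_1$. In this case, $\X_1$ can be chosen as a half-space.
\end{enumerate}
\end{thm}

\textbf{Proof.}
Both conditions are necessary by Theorem~\ref{thm::upper}. For sufficiency, we
may assume $v\in[0,1]$, since an integer can be added to $m$. The first
statement then follows from Theorem~\ref{thm::real} with $\psi\equiv v$.

Now let the upper cut of $v$ be $\Sigma^1_1$. A number $p\in[0,1]$ satisfies
$p\ge v$ if and only if every rational $q>p$ belongs to this cut. Hence
$S=[v,1]$ is $\Sigma^1_1$. Choose $\psi$ as in~\eqref{eq::proj}, take the game
of Theorem~\ref{thm::real}, and replace its first constraint set and its cost
by
\[
\X_1=\{x\mid\theta\le2w+3-c\}\qquad\text{and}\qquad m=\alpha_1+2w .
\]
For the input of Property~1, all legal responses satisfy
$\theta\le\frac32<2\le2w+3-c$. Thus, the game is strictly feasible.

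Let $u_1$ be upper-level feasible. Property~2 with $\beta=\alpha(3)$ gives
\[
\min\{1,\psi(\beta)+3w(3)\}\le2w(3).
\]
Therefore, either $2w(3)\ge1$, or $\psi(\beta)=0$ and hence $\beta_1\ge v$. In
both cases, $J(u_1)=\beta_1+2w(3)\ge v$.

Conversely, choose $\beta$ with $\beta_1=v$ and $\psi(\beta)=0$, and take the
input of Property~3. Its legal responses satisfy $\theta\le\frac32<3-t$ on
$[0,1]$ and $\theta\le0\le3-t$ on $[1,3]$. This input is thus upper-level
feasible, and its cost is $v$. \eop

\begin{cor}
\label{cor::schemes}
\begin{enumerate}
\item There is a strictly feasible linear game with $\X_1=\R^{n_x}$ for which
no computable sequence of lower bounds converges to $v$, and no computable
sequence converges to $v$ with a computable error bound tending to zero.
\item There is a strictly feasible linear game for which no computable sequence
converges to $v$ at all.
\end{enumerate}
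\end{cor}

\textbf{Proof.}
For the first statement, take an upper semicomputable $v$ that is not
computable. Either kind of sequence would make $v$ computable. For the second,
let $C$ be a $\Sigma^1_1$-complete set of positive integers and put
$v=-\sum_{n\in C}4^{-n}$. A rational $q$ exceeds $v$ if and only if
$q>-\sum_{n\in C'}4^{-n}$ for some finite $C'\subseteq C$, which is a
$\Sigma^1_1$ condition. If $v$ were the limit of a computable sequence, the
base-four digits of $-v$, and hence $C$, would be arithmetical. \eop

\begin{rem}
Corollary~\ref{cor::schemes} applies to every algorithm that outputs a sequence
of rational estimates, whatever set parameterizations and discretizations it
uses. Notice that all sets $X[u_1](t)$ are convex here, so convex enclosures
need not lose anything. The obstruction lies in the minimization over inputs
whose margin tends to zero.
\end{rem}

\section{Dependence on the initial state}
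\label{sec::initial}

In this section, all data are fixed except for one coordinate $p$ of $x_0$.

\begin{thm}
\label{thm::initial}
Let $\psi:[0,1]^2\to[0,1]$ be upper semicomputable. There is a linear game with
$T=3$ and $\X_1=\R^{n_x}$, and a coordinate $p$ of its initial state, such that
the following holds for every $p\in(0,1)$. The game is strictly feasible, its
value is
\[
v(p)=\inf_{s\in[0,1]}\psi(p,s),
\]
and a winning input exists if and only if $\psi(p,s)=0$ for some $s$. Every
winning input satisfies $\psi(p,\alpha_2(3))=0$.
\end{thm}

\textbf{Proof.}
Extend the game of Theorem~\ref{thm::real} by a state $p$ with $\dot p=0$, and
add the inequalities $\alpha_1\le p\le\alpha_1+\epsilon$ to $\X_2$. The input
of Property~1 satisfies them strictly. They do not involve $u_2$. Since the
squares are nested, they hold for all $t$ if and only if
$(p,\alpha_2(3))\in Q(3)$. Property~2 therefore gives
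$J(u_1)\ge\psi(p,\alpha_2(3))$ for every lower-level feasible input. For every
$s$, Property~3 with $\beta=(p,s)$ gives a lower-level feasible input with
$J(u_1)\le\psi(p,s)$. All claims follow from these two inequalities. \eop

\begin{cor}
\label{cor::initial}
Each of the following holds for some game of Theorem~\ref{thm::initial}.
\begin{enumerate}
\item For $p_n=2/(2n+1)$, $n\ge1$, the value $v(p_n)$ is $0$ if the $n$-th
Turing machine halts and $1$ otherwise. Thus, no algorithm approximates these
values with an error below $\frac12$.
\item The set of rational points of the winning set is $\Sigma^1_1$-complete.
\item The winning set is not a Borel set.
\item Player~1 has a winning input for every $p\in(0,1)$, but the vector
$\int_0^3u_1$ is uncomputable for every such input.
\end{enumerate}
\end{cor}

\textbf{Proof.}
For the first statement, let $\psi(p,s)=0$ if $\frac1{n+1}<p<\frac1n$ for the
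index $n$ of a halting machine, and let $\psi(p,s)=1$ otherwise.

By~\eqref{eq::proj}, the set of winning parameters $p$ can be made equal to any
$\Sigma^1_1$ subset $S$ of $(0,1)$. For the second statement, take
$S=\{p_n\mid n\in C\}$ with a $\Sigma^1_1$-complete set $C$, and use
Theorem~\ref{thm::upper} for membership in $\Sigma^1_1$. For the third, take a
non-Borel $S$. The winning set then meets a line segment in a non-Borel set.

For the last statement, let $\psi$ have the zero set $[0,1]\times G$, where $G$
is a nonempty effective $G_\delta$ set without computable points. Every winning
input satisfies $\alpha_2(3)\in G$, and $\alpha_2(3)$ is a rational affine
function of $\int_0^3u_1$. \eop

\section{Conclusion}
\label{sec::conclusion}

This paper has determined the possible values of strictly feasible open-loop
Stackelberg games with linear dynamics and rational polyhedral data. Robust
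optimal control problems in this class have computable values and closed convex
winning sets. If the state constraints are moved to the second player, the
value can in general only be approached from above, and the winning set need
not be Borel. If both players have state constraints, there need not be any
convergent numerical scheme.

These are worst-case results. The constructions need very many states and rely
on flat faces of the constraint sets. They make no claim about generic data or
about the numerical example in~\cite{FVH}. We leave open whether the value is
computable in small dimensions or for ellipsoidal constraint sets.

\begin{thebibliography}{99}

\bibitem{AsarinMaler}
E.~Asarin and O.~Maler.
Achilles and the tortoise climbing up the arithmetical hierarchy.
\emph{J. Comput. System Sci.}, 57:389--398, 1998.

\bibitem{Balas}
E.~Balas.
Disjunctive programming and a hierarchy of relaxations for discrete
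optimization problems.
\emph{SIAM J. Algebraic Discrete Methods}, 6:466--486, 1985.

\bibitem{BT}
V.D. Blondel and J.N. Tsitsiklis.
A survey of computational complexity results in systems and control.
\emph{Automatica}, 36:1249--1274, 2000.

\bibitem{Bolte}
J.~Bolte, Q.-T. Le, E.~Pauwels, and S.~Vaiter.
Geometric and computational hardness of bilevel programming.
arXiv preprint, 2024.

\bibitem{Bondar}
D.I. Bondar and A.N. Pechen.
Uncomputability and complexity of quantum control.
arXiv:1907.10082, 2019.

\bibitem{Bournez}
O.~Bournez.
Achilles and the tortoise climbing up the hyper-arithmetical hierarchy.
\emph{Theoret. Comput. Sci.}, 210:21--71, 1999.

\bibitem{Brihaye}
T.~Brihaye, L.~Doyen, G.~Geeraerts, J.~Ouaknine, J.-F. Raskin, and J.~Worrell.
On reachability for hybrid automata over bounded time.
In \emph{Proc. ICALP}, 2011.

\bibitem{Buchheim}
C.~Buchheim.
Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based
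reformulations.
\emph{Oper. Res. Lett.}, 51:618--622, 2023.

\bibitem{CQS}
P.~Cardaliaguet, M.~Quincampoix, and P.~Saint-Pierre.
Pursuit differential games with state constraints.
\emph{SIAM J. Control Optim.}, 39:1615--1632, 2001.

\bibitem{DantamPouly}
M.~Dantam and A.~Pouly.
On the decidability of reachability in continuous time linear time-invariant
systems.
arXiv:2006.09132, 2020.

\bibitem{FVH}
X.~Feng, M.E. Villanueva, and B.~Houska.
Backward-forward reachable set splitting for state-constrained differential
games.
arXiv:1909.03568, 2019.

\bibitem{GhoshReddy}
S.~Ghosh and P.V. Reddy.
Open-loop Stackelberg LQ difference games with coupled-affine inequality
constraints: an exact OCP--LCS/LCQP reformulation.
arXiv:2609.04928, 2026.

\bibitem{Isaacs}
R.~Isaacs.
\emph{Differential Games}. Wiley, 1965.

\bibitem{Jeroslow}
R.G. Jeroslow.
The polynomial hierarchy and a simple model for competitive analysis.
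\emph{Math. Program.}, 32:146--164, 1985.

\bibitem{Krener}
A.J. Krener.
Bilinear and nonlinear realizations of input-output maps.
\emph{SIAM J. Control}, 13:827--834, 1975.

\bibitem{Matiyasevich}
Y.V. Matiyasevich.
\emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Miller}
J.S. Miller.
Decidability and complexity results for timed automata and semi-linear hybrid
automata.
In \emph{Hybrid Systems: Computation and Control}, 2000.

\bibitem{Moschovakis}
Y.N. Moschovakis.
\emph{Descriptive Set Theory}. AMS, second edition, 2009.

\bibitem{Poss}
M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke.
The complexity landscape of robust (integer) linear programming.
arXiv:2608.21574, 2026.

\bibitem{Richardson}
D.~Richardson.
Some undecidable problems involving elementary functions of a real variable.
\emph{J. Symbolic Logic}, 33:514--520, 1968.

\bibitem{Rogers}
H.~Rogers.
\emph{Theory of Recursive Functions and Effective Computability}.
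McGraw-Hill, 1967.

\bibitem{SC}
N.~Sugishita and M.~Carvalho.
Decision problems in multilevel linear programming.
arXiv:2605.04929, 2026.

\bibitem{Weihrauch}
K.~Weihrauch.
\emph{Computable Analysis}. Springer, 2000.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm::upper}}
\label{app::upper}

\subsection{Technical preliminaries}

Let $\mathcal U_i$ be the convex set of inputs of Player~$i$, with the metric
induced by the norm $\max_t\|\int_0^tu\|$. This space is compact. Indeed, the
primitives are uniformly Lipschitz, and a uniform limit of primitives has all
its difference quotients in $\U_i$. By averaging inputs over the cells of a
fine grid and rounding, one computes finite nets of $\mathcal U_i$ of any
prescribed mesh. They consist of rational step functions.

Call a function of the inputs \emph{effective} if one can compute, from the
data, a Lipschitz constant for it and its values at rational step functions to
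any accuracy. Because of the nets, maximizing or minimizing an effective
function over $\mathcal U_1$ or $\mathcal U_2$ gives an effective function, or
a computable number. With $U(t)=\int_0^t(B_1u_1+B_2u_2)$, we have
\[
x(t)=e^{At}x_0+U(t)+\int_0^tAe^{A(t-s)}U(s)\,\mathrm ds .
\]
Hence, the following functions of $(u_1,u_2)$ are effective:
\[
\mu=m(x(T))\qquad\text{and}\qquad\gamma_i=\max_{t\in[0,T]}h_i(x(t)).
\]
They are jointly convex in $(x_0,u_1,u_2)$, and they depend computably on
$x_0$.

\begin{lem}
\label{lem::penalty}
Let $\phi:\mathcal U_i\to\R$ have Lipschitz constant $L$. Let
$\gamma:\mathcal U_i\to\R$ be convex and continuous with
$\gamma(\bar u)\le-\rho<0$ for some $\bar u$. If
$N\ge L\operatorname{diam}(\mathcal U_i)/\rho$, then
\[
\min\{\phi(u)\mid\gamma(u)\le0\}=\min_u\ \bigl(\phi(u)+N\gamma(u)^+\bigr).
\]
\end{lem}

\textbf{Proof.}
The inequality ``$\ge$'' is clear. If $\gamma(u)>0$, move $u$ towards $\bar u$
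by the fraction $\gamma(u)/(\gamma(u)+\rho)$. The new point satisfies
$\gamma\le0$, and $\phi$ has grown by at most $N\gamma(u)$. \eop

\subsection{Complete Proof of Theorem~\ref{thm::upper}}

Consider the effective functions
\[
\Gamma=\min_{u_2}\gamma_2,\qquad
J_N=\max_{u_2}\,(\mu-N\gamma_2^+),\qquad
H_N=\max_{u_2}\,(\gamma_1-N\gamma_2^+).
\]
The function $\Gamma$ is convex. An input $u_1$ is lower-level feasible if and
only if $\Gamma(u_1)\le0$, and it has margin $\rho$ if and only if
$\Gamma(u_1)\le-\rho$. For lower-level feasible $u_1$, the maximizers in $J_N$
and $H_N$ satisfy $\gamma_2^+=O(1/N)$, so their cluster points are legal
responses. Consequently,
\begin{equation}
\label{eq::limits}
J=\inf_NJ_N\qquad\text{and}\qquad
\max_{u_2\text{ legal}}\gamma_1=\inf_NH_N .
\end{equation}

If $\X_2=\R^{n_x}$, then $v=\min\{J_0\mid H_0\le0\}$, and strict feasibility
gives $\min H_0<0$. One can compute this minimum and then apply
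Lemma~\ref{lem::penalty}. The functions $J_0$ and $H_0$ are continuous and
convex in $(x_0,u_1)$, and $\mathcal U_1$ is compact. Hence, the winning set is
closed and convex.

If $\X_1=\R^{n_x}$, then $\rho_0=-\min\Gamma$ is positive and computable. Let
$\rho\in(0,\rho_0)$ be rational. Lemma~\ref{lem::penalty}, applied on
$\mathcal U_2$ to $-\mu$ and $\gamma_2$, provides a computable $N$ such that
$J=J_N$ on $\{\Gamma\le-\rho\}$. Applied on $\mathcal U_1$ to $J_N$ and
$\Gamma+\rho$, it shows that $v_\rho$ is computable. Clearly, $v_\rho\ge v$,
and $v_\rho$ is monotone in $\rho$. Every lower-level feasible input is a limit
of inputs with positive margins, namely its convex combinations with a
minimizer of $\Gamma$. Since $J$ is upper semicontinuous
by~\eqref{eq::limits}, it follows that $v_\rho\downarrow v$.

In the general case, encode $u_1$ by a sequence of rational step inputs whose
$n$-th and $(n+1)$-th terms are at distance at most $2^{-n}$. The numbers
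$\Gamma$, $J_N$, and $H_N$ can be computed from this code and $x_0$. Thus, the
conditions
\[
\Gamma\le0,\qquad\inf_NH_N\le0,\qquad\inf_NJ_N<q,\qquad\inf_NJ_N\le0
\]
are arithmetical. By~\eqref{eq::limits}, we have $q>v$ if and only if some code
satisfies the first three. Likewise, $x_0$ is in the winning set if and only if
some code satisfies the first two and the last. Both statements are
$\Sigma^1_1$. \eop

\section{Proof of Theorem~\ref{thm::real}}
\label{app::real}

We first write $\psi$ as the value of an integer program. We then replace the
integers by states of a polynomial control system, and finally embed this
system in a linear game.

\subsection{An integer program for $\psi$}

For $P\in\Z[k_1,\dots,k_d]$ and $k\in\R^d$, we set $k'=(k_4,k_5)$ and
\[
F(\alpha,\epsilon,k)=\frac{k_2^2}{1+k_1^2}+P(k)^2
+\|k_3\alpha-k'\|_2^2+\|k_3(\alpha+\epsilon\mathbf 1)-k'\|_2^2 .
\]

\begin{lem}
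\label{lem::integer}
The polynomial $P$ can be chosen such that
\begin{enumerate}
\item $F(\alpha,\epsilon,k)\ge\psi(\beta)$ for all $k\in\Z^d$ whenever
$\beta\in\alpha+[0,\epsilon]^2\subseteq[0,1]^2$, and
\item $\inf_{k\in\Z^d}F(\beta,0,k)=\psi(\beta)$ for all $\beta\in[0,1]^2$.
\end{enumerate}
\end{lem}

\textbf{Proof.}
Let $\mathcal W$ be as in~\eqref{eq::psi}. Let $\mathcal D$ consist of all
$(k_1,\dots,k_5)\in\Z^5$ with $k_3\ge1$ for which some $(O,q)\in\mathcal W$
satisfies
\[
q\le\frac{k_2^2}{1+k_1^2}\qquad\text{and}\qquad
\{\beta\in\R^2\mid\|k_3\beta-k'\|_2\le1\}\subseteq O .
\]
This set is c.e., and Proposition~\ref{prop::logic} provides a polynomial $P$
for it.

The first claim is trivial if $F\ge1$. If $F<1$, then $P(k)=0$, so
$(k_1,\dots,k_5)\in\mathcal D$. By convexity in each coordinate,
$\|k_3\beta-k'\|_2^2$ is at most the sum of the last two terms of $F$, and
hence less than $1$. Thus, $\beta\in O$ and $\psi(\beta)\le q\le F$.

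For the second claim, it remains to prove ``$\le$''. Let $(O,q)\in\mathcal W$
with $\beta\in O$. The numbers $k_2^2/(1+k_1^2)$ are dense in $[0,\infty)$, so
we can choose one that exceeds $q$ by arbitrarily little. By Dirichlet's
approximation theorem, there are arbitrarily large $k_3$ and integer vectors
$k'$ for which $\|k_3\beta-k'\|_2$ is arbitrarily small. Such tuples belong to
$\mathcal D$ and extend to zeros of $P$. Hence, the infimum is at most $q$.
\eop

\subsection{A control system that counts}

Let $z$ consist of $\epsilon\in\R$, $\alpha\in\R^2$, a penalty $\sigma\in\R$,
and $d$ counters $(a_i,b_i,\ell_i)\in\R^3$. The initial state $z_0$ has
$\epsilon=1$ and all other entries zero. The following table defines vector
fields $f_0,\dots,f_M$, called modes. There is one shrink mode for each
$s\in\{0,1\}^2$, and one copy of each of the last four rows for each counter
$i$ and each choice of sign. Entries of $z$ that are not mentioned remain
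constant.
\[
\begin{array}{l|l|l}
\text{mode}&\text{motion}&\dot\sigma\\ \hline
\text{wait }(f_0)&\text{none}&0\\
\text{rest }(f_1)&\text{none}&0\\
\text{shrink}&\dot\epsilon=-1,\ \dot\alpha=s&\sum_i(a_i^2+b_i^2+\ell_i^2)\\
\text{bottom}&\dot a_i=\pm1,\ \dot\ell_i=\pm1&b_i^2\\
\text{right}&\dot b_i=\pm1,\ \dot\ell_i=\pm1&(a_i-\epsilon)^2\\
\text{top}&\dot a_i=\mp1,\ \dot\ell_i=\pm1&(b_i-\epsilon)^2\\
\text{left}&\dot b_i=\mp1,\ \dot\ell_i=\pm1&a_i^2
\end{array}
\]
Let $\U_1=\operatorname{conv}\{\mathbf e_0,\dots,\mathbf e_M\}$. An input
$u_1=(u^0,\dots,u^M)$ on $[0,3]$ drives the system
\begin{equation}
\label{eq::count}
\dot z=\sum_{j=0}^Mu^jf_j(z),\qquad z(0)=z_0 .
\end{equation}
Since $0\le\dot\alpha_1,\dot\alpha_2\le-\dot\epsilon$, the squares
$Q(t)=\alpha(t)+[0,\epsilon(t)]^2$ are nested as long as $\epsilon\ge0$. A
point $(a_i,b_i)$ can travel around the boundary of $[0,\epsilon]^2$ without
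penalty, while $\ell_i$ records its signed path length. We set
\[
\kappa_i=\frac{\ell_i}{4\epsilon}\qquad\text{and}\qquad
E=\sigma+\sum_{i=1}^d(a_i^2+b_i^2).
\]
The next lemma holds for all inputs, including those that mix modes.

\begin{lem}
\label{lem::count}
Along every solution of~\eqref{eq::count}, whenever $\epsilon>0$, we have
\[
\operatorname{dist}(\kappa_i,\Z)\le4\epsilon^{-2}\sqrt E
\qquad\text{for all } i .
\]
\end{lem}

\textbf{Proof.}
We fix a counter and drop its index. The function
\[
\Phi(a,b)=\cos\frac{\pi(a+b)}2+\im\sin\frac{\pi(a-b)}2
\]
has partial derivatives of order $n\ge0$ bounded by $\sqrt2\,(\pi/2)^n$. For
all real $a,b$, it satisfies
\begin{equation}
\label{eq::edges}
\begin{aligned}
\Phi(a,0)&=e^{\im\pi a/2},&\qquad\Phi(1,b)&=\im e^{\im\pi b/2},\\
\Phi(a,1)&=-\im e^{-\im\pi a/2},&\Phi(0,b)&=e^{-\im\pi b/2}.
\end{aligned}
\end{equation}
Let $I(z)=\Phi(a/\epsilon,b/\epsilon)\,e^{-2\pi\im\kappa}$, so that $I(z_0)=1$.
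Let $q_j$ be the $\sigma$-component of $f_j$. We claim that
\begin{equation}
\label{eq::drift}
|\nabla I\cdot f_j|\le7\epsilon^{-2}\sqrt{q_j}\qquad\text{for all }j .
\end{equation}
For the bottom, right, top, and left modes of this counter, the left-hand side
is $\epsilon^{-1}$ times the modulus of, respectively,
\[
\partial_a\Phi-\tfrac{\im\pi}2\Phi,\qquad
\partial_b\Phi-\tfrac{\im\pi}2\Phi,\qquad
\partial_a\Phi+\tfrac{\im\pi}2\Phi,\qquad
\partial_b\Phi+\tfrac{\im\pi}2\Phi,
\]
evaluated at $(a/\epsilon,b/\epsilon)$. By~\eqref{eq::edges}, each expression
vanishes on the line through the corresponding edge of the unit square. Its
first partial derivatives are bounded by $\pi^2/\sqrt2<7$, and the point
$(a/\epsilon,b/\epsilon)$ has distance $\sqrt{q_j}/\epsilon$ from that line.
This gives~\eqref{eq::drift} for these modes. For a shrink mode, we have
\[
|\partial_\epsilon I|\le\frac{\pi}{\sqrt2}\,\frac{|a|+|b|+|\ell|}{\epsilon^2}
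\le7\epsilon^{-2}\sqrt{q_j}.
\]
All remaining modes leave $I$ unchanged, so~\eqref{eq::drift} is proved.

By concavity of the square root, $|\dot I|\le7\epsilon^{-2}\sqrt{\dot\sigma}$.
Since $\epsilon$ is nonincreasing and $t\le3$, the Cauchy--Schwarz inequality
gives $|I-1|\le7\epsilon^{-2}\sqrt{3\sigma}$. Using $\epsilon\le1$, we conclude
that
\begin{align*}
4\operatorname{dist}(\kappa,\Z)\le|e^{2\pi\im\kappa}-1|
&\le|I-1|+|\Phi(a/\epsilon,b/\epsilon)-\Phi(0,0)|\\
&\le(7\sqrt3+\pi)\,\epsilon^{-2}\sqrt E\le16\,\epsilon^{-2}\sqrt E .
\end{align*}
This is the asserted bound. \eop

\subsection{A polynomial test}

Let $D=\max\{2,2\deg P\}$. Choose an integer $L$ such that
$\|\nabla_kF(\alpha,\epsilon,k)\|_1\le L\epsilon^{-D}$ whenever
$\alpha\in[0,1]^2$, $0<\epsilon\le1$, and $\|k\|\le2/\epsilon$. Define
\begin{align*}
r(z)&=\epsilon^{2D+5}(16\epsilon^2+\ell_1^2)=16\,\epsilon^{2D+7}(1+\kappa_1^2),\\
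g(z)&=r(z)\left(F(\alpha,\epsilon,\kappa)+\epsilon+4L^2\epsilon^{-2D-5}E\right).
\end{align*}
The factor $r$ clears all denominators. Thus, $r$ and $g$ are polynomials in
$z$ with rational coefficients. For $\epsilon=0$, they equal $r=0$ and
$g=4L^2\ell_1^2E$.

\begin{lem}
\label{lem::test}
\begin{enumerate}
\item For every input with $\epsilon(3)\ge0$ and every $\beta\in Q(3)$, we have
$0\le r\le25$ and $g\ge\psi(\beta)\,r$ at all times.
\item For every $\beta\in[0,1]^2$, there is an input that equals $\mathbf e_0$
on $[0,1]$, takes values in $\{\mathbf e_1,\dots,\mathbf e_M\}$ on $(1,3]$, and
satisfies $Q(3)=\{\beta\}$. Moreover, there are times $t_n\in[1,3]$ along which
$r>0$ and $g/r\to\psi(\beta)$.
\end{enumerate}
\end{lem}

\textbf{Proof.}
The bounds on $r$ follow from $0\le\epsilon\le1$ and $|\ell_i|\le3$. The
inequality for $g$ is clear if $\epsilon=0$. If $\epsilon>0$, let $k\in\Z^d$ be
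obtained by rounding $\kappa$. Both vectors have norm at most $2/\epsilon$.
Since $\beta\in Q(t)$, Lemmas~\ref{lem::integer} and~\ref{lem::count} give
\begin{align*}
\psi(\beta)\le F(\alpha,\epsilon,k)
&\le F(\alpha,\epsilon,\kappa)+4L\epsilon^{-D-2}\sqrt E\\
&\le F(\alpha,\epsilon,\kappa)+\epsilon+4L^2\epsilon^{-2D-5}E=\frac gr .
\end{align*}
The last inequality is that of the arithmetic and geometric means.

For the second claim, choose $k^n\in\Z^d$ with $F(\beta,0,k^n)\to\psi(\beta)$.
Then choose $1=\epsilon_0>\epsilon_1>\dots\to0$ such that
\[
8\epsilon_n\|k^n\|_1\le2^{-n}\qquad\text{and}\qquad
\bigl|F((1-\epsilon_n)\beta,\epsilon_n,k^n)-F(\beta,0,k^n)\bigr|\le\tfrac1n .
\]
After waiting until time $1$, perform the following steps for $n=1,2,\dots$.
All counters are zero at the start of each round.
\begin{itemize}
\item Reduce $\epsilon$ from $\epsilon_{n-1}$ to $\epsilon_n$, dividing the
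time among the four shrink modes such that the mean of $s$ is $\beta$. Then
$\alpha=(1-\epsilon_n)\beta$.
\item For each $i$ in turn, move $(a_i,b_i)$ around the boundary of
$[0,\epsilon_n]^2$ with winding number $k^n_i$, using on each edge the mode of
that name. Let $t_n$ be the time at which this step ends.
\item Retrace these loops, which resets all counters.
\end{itemize}
The shrinking takes total time $1$, and the loops take total time at most $1$.
Any remaining time is spent in the rest mode. Thus, $Q(3)=\{\beta\}$. The
penalty $\sigma$ remains zero throughout. At time $t_n$, we have $E=0$ and
$\kappa=k^n$, so
$g/r=F((1-\epsilon_n)\beta,\epsilon_n,k^n)+\epsilon_n\to\psi(\beta)$. \eop

\subsection{The linear game}

Give $\sigma$ weight three and all other entries of $z$ weight one.
Differentiation along any $f_j$ lowers the weighted degree of a polynomial. Let
$Z(z)\in\R^{n_Z}$ list all monomials up to the largest weighted degree that
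occurs in $g$ or $r$, with the constant $1$ as first entry. There are rational
matrices $A_j$ and vectors $\hat g,\hat r$ with
\[
\frac{\partial Z}{\partial z}f_j=A_jZ,\qquad
g=\hat g^\intercal Z,\qquad r=\hat r^\intercal Z .
\]
The first row of each $A_j$ is zero, and $A_0=A_1=0$. Put $Z_0=Z(z_0)$. The
solutions of~\eqref{eq::count} are uniformly bounded on $[0,3]$. Let $K$ be an
integer that bounds $\|Z\|$ and all $\|A_jZ\|$ along them.

The state of the game is $x=(\xi,\zeta,y,\delta)$, where
$\xi,\zeta\in\R^{M+1}$, $y=(y',y'')\in\R^{2n_Z}$, and $\delta\in\R^{2n_Z}$.
With $u_2=(\lambda,\eta,\nu)$, the dynamics are
\[
\dot\xi=u_1,\qquad\dot\zeta=\lambda,\qquad\dot y=\nu,\qquad\dot\delta=\eta-y .
\]
Initially, $\xi=\zeta=0$, $y=(Z_0,Z_0)$, and $\delta=0$. The set $\U_1$ is the
simplex introduced above, and $\U_2$ is the convex hull of the polytopes
\begin{align*}
W_0&=\{(\mathbf e_0,\eta,\nu)\mid\|\eta\|\le K,\ \|\nu\|\le3K\},\\
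W_j&=\{(\mathbf e_j,\eta,\nu)\mid\|\eta\|\le K,\ \nu=(A_j\eta',A_j\eta'')\},
\qquad j=1,\dots,M,
\end{align*}
where $\eta=(\eta',\eta'')$. A point of $\U_2$ with $\lambda=\mathbf e_j$
belongs to $W_j$.

Let $\theta$ be the first entry of $y''$, and set
\[
c=\sum_{j=0}^M\xi_j,\qquad w=1-\xi_0,\qquad\tau=\sum_{j=1}^M\xi_j .
\]
The entries $\epsilon$ and $\alpha$ of the solution of~\eqref{eq::count} are
also rational affine functions of $\xi$. We define $\X_2$ by
\begin{gather}
\label{eq::c1}
\|\zeta-\xi\|\le w,\qquad\|\delta\|\le w,\\
\label{eq::c2}
\|y'-Z_0\|\le w+K\tau,\qquad\|y''-\theta Z_0\|\le w+K\tau,\\
\label{eq::c3}
\hat r^\intercal y''\le\hat g^\intercal y'+80\,w,\\
\label{eq::c4}
\epsilon\ge0,\qquad\|\xi\|\le4,\qquad|\theta|\le\tfrac32 .
\end{gather}
This is a bounded rational polyhedron on which $w\ge0$, $\epsilon\ge0$, and
$\theta\le\frac32$.

\subsection{Complete Proof of Theorem~\ref{thm::real}}

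\textit{Property 1.} Let $u_1\equiv\mathbf e_1$ and
$u_2\equiv(\mathbf e_1,y(0),0)\in W_1$. Then $w=\epsilon=\theta=1$, $\alpha=0$,
$\zeta=\xi$, $\delta=0$, and $y=y(0)$ at all times. Since $r(z_0)=16$ and
$g(z_0)\ge0$, all of~\eqref{eq::c1}--\eqref{eq::c4} hold strictly.

\textit{Property 2.} Every lower-level feasible input satisfies $w(3)\ge0$ and
$\epsilon(3)\ge0$. Consider any input with these two properties. Since $w$ and
$\epsilon$ are nonincreasing, they are nonnegative throughout, and the squares
$Q(t)$ are nested. Let $\beta\in Q(3)$, let $z$ solve~\eqref{eq::count}, and
write $Z=Z(z(t))$. Define
\[
\theta=\min\{1,\psi(\beta)+3w\},\qquad y=(Z,\theta Z),\qquad
\zeta=\xi,\qquad\delta=0 .
\]
This trajectory has the correct initial state, and it is generated by
$u_2=(u_1,y,\dot y)$. We have $\dot\theta=-3\chi u^0$, where $\chi$ is the
indicator function of $\{\psi(\beta)+3w<1\}$. Hence,
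\[
u_2=u^0\bigl(\mathbf e_0,\,y,\,(0,-3\chi Z)\bigr)
+\sum_{j=1}^Mu^j\bigl(\mathbf e_j,\,y,\,(A_jZ,\theta A_jZ)\bigr)\in\U_2 .
\]
The constraints~\eqref{eq::c1} and~\eqref{eq::c4} are immediate.
Constraint~\eqref{eq::c2} holds because $\|\dot Z\|\le K\dot\tau$ and
$0\le\theta\le1$. Finally, Lemma~\ref{lem::test} gives
\[
\hat r^\intercal y''=\theta r\le\psi(\beta)\,r+3wr\le g+75\,w,
\]
which implies~\eqref{eq::c3}. Thus, the response is legal and has the required
terminal value. In particular, every input with $w(3)\ge0$ and
$\epsilon(3)\ge0$ is lower-level feasible.

\textit{Property 3.} Take the input from the second part of
Lemma~\ref{lem::test}. It satisfies $Q(3)=\{\beta\}$ and $w=0$ on $[1,3]$, so
it is lower-level feasible. Consider any legal response. At time $1$, we have
$w=\tau=0$, and~\eqref{eq::c2} forces
\[
y'(1)=Z_0\qquad\text{and}\qquad y''(1)=\theta(1)Z_0 .
\]
On $[1,3]$, constraint~\eqref{eq::c1} forces $\zeta=\xi$ and $\delta=0$.
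Differentiation gives $\lambda=u_1$ and $\eta=y$ almost everywhere. Write
$u_1(t)=\mathbf e_{j(t)}$ with $j(t)\ge1$. Then $u_2(t)\in W_{j(t)}$, and
therefore
\[
\dot y'=A_{j(t)}y'\qquad\text{and}\qquad\dot y''=A_{j(t)}y'' .
\]
The function $Z(z(t))$ solves the same linear equation and equals $Z_0$ at time
$1$. By uniqueness, $y'=Z(z(t))$ and $y''=\theta(1)Z(z(t))$ on $[1,3]$. In
particular, $\theta$ is constant on this interval, and~\eqref{eq::c3} reads
$\theta\,r(z(t))\le g(z(t))$. Evaluating this inequality at the times $t_n$ and
passing to the limit yields $\theta\le\psi(\beta)$ on $[1,3]$. \eop

\end{document}
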